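# Sharp Thresholds for Community Recovery from One Trajectory of Gossip Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a gossip process with stubborn agents must be watched before its two communities can be recovered exactly. For $n$ agents, a fraction $\epsilon$ of them stubborn, the guarantee of Xing, He, Fang and Johansson requires order $n^7\epsilon^{-4}\log n$ steps. We show that order $n\log n$ steps are necessary and sufficient as soon as two stubborn agents disagree. This holds for every initial state, even if the communities have the same stationary mean. Under mild further conditions we find the sharp constant. The interaction probabilities are estimated with the optimal relative error $t^{-1/2}$. We then study time averaging, which tolerates subsampling and noise. Without noise, order $n\epsilon^{-1}\log n$ steps suffice for it. When noise of variance $\sigma^2$ dominates and the number of stubborn agents diverges, no estimator does better than time averaging. The sharp threshold is then $8\sigma^2\gamma^{-2}\log n$ snapshots, where $\gamma$ is the gap between the stationary means.

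## 1 Introduction

Who talks to whom in a social network is rarely recorded, whereas opinions can often be followed over time. It is therefore natural to infer communities from opinions alone. Xing, He, Fang and Johansson [1] showed that one trajectory of the gossip model with stubborn agents is enough. How long this trajectory has to be has remained open.

### 1.1 Related work

When the network is observed, exact recovery in the stochastic block model (SBM) has a sharp threshold [2, 3], given in general by the Chernoff–Hellinger divergence [4]. Related limits are known for randomly sampled pairs [5] and for paths of block Markov chains [6]. From this literature we borrow the divergence, the two-stage design of our first algorithm, and the use of label swaps in lower bounds.

Less is known when only states are observed. The method of [7] needs many independent runs. The protocols of [8] recover most labels from the transient phase of an averaging process without stubborn agents.

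The closest work is [1], which treats the gossip model with stubborn agents [11] over a weighted two-block graph. It splits the agents according to their time-averaged states and proves recovery in finite time. With $n$ agents and a stubborn fraction $\epsilon$, its failure bound becomes nontrivial after order $n^7\epsilon^{-4}\log n$ steps (Remark 4). The method needs the communities to have different stationary means, and the case of equal means is left open there.

Later work considers graphs sampled from an SBM [9, 10]. It recovers all but a vanishing fraction of the labels, provided the ratio of the link probabilities diverges. For time averages, the guarantee in [10] takes more than $n^3$ steps, although the experiments there suggest that far fewer are needed. We know of no earlier lower bound for the problem of [1].

### 1.2 Contributions

We work in the model of [1], with communities of comparable size and interaction probabilities of comparable magnitude.

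1. From the exact trajectory, order $n\log n$ steps are sufficient (Theorem 1) and necessary (Theorem 2). The stationary means may coincide. Under mild conditions the two bounds have the same leading constant.
2. The time-average rule of [1], unchanged, succeeds after order $n\epsilon^{-1}\log n$ steps. The bound extends to noisy, subsampled observations (Theorem 3).
3. For large noise, we prove a matching lower bound for all estimators, including the constant when the noise dominates and the number of stubborn agents diverges (Theorem 4).

The main new tools are an anti-concentration bound for opinions, an exponential moment bound that is sensitive to $\epsilon$, and a bound on what noisy snapshots reveal about the fluctuations of one agent. Unlike [1], we exclude the averaging weight $q=0$, take $n$ large, and leave non-leading constants unspecified.

### 1.3 Outline

Section 2 states the problem and Section 3 analyzes the model. Section 4 gives two algorithms, Section 5 gives their guarantees and the lower bounds, and Section 6 concludes. The proofs are in the appendices.

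**Notation.** The vector $\mathbf 1$ has all entries one, and $\mathbf e_i$ is a coordinate vector. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $x^\pm=\max\{\pm x,0\}$. Positive constants $c,C$ depend only on $q$ and $\kappa$ below and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$. We always assume $n\ge C$. Asymptotic notation refers to $n\to\infty$, and "w.h.p." means with probability tending to one.

## 2 Problem Formulation

### 2.1 Gossip Model with Stubborn Agents

There are $n_r$ regular agents, forming $\mathcal V_r$, and $n_s=n-n_r$ stubborn agents, forming $\mathcal V_s$. Put $\epsilon=n_s/n$. Fix $q\in(0,1)$ and let $\beta=1-q$.

At step $t$, one pair $\{i,j\}$ is drawn with probability $w_{ij}$, independently of the past, where $\sum_{i<j}w_{ij}=1$. If $i$ is regular, its state becomes $X_i(t+1)=qX_i(t)+\beta X_j(t)$, and likewise for $j$. All other states are unchanged. The regular states thus obey
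$$X^r(t+1)=A(t)X^r(t)+B(t)\mathbf x^s,$$
where $\mathbf x^s$ lists the stubborn states. The pairs $(A(t),B(t))$ are i.i.d. with mean $(\bar A,\bar B)$, and each $A(t)$ is symmetric.

### 2.2 Communities

The agents form two communities $\mathcal V_1,\mathcal V_2$ of sizes $n_1,n_2$. We have $w_{ij}=w_s$ inside a community and $w_{ij}=w_d$ across communities. The regular and stubborn parts of $\mathcal V_k$ are $\mathcal V_{rk}$ and $\mathcal V_{sk}$, of sizes $n_{rk}$ and $n_{sk}$.

### 2.3 Community Recovery and Interaction Estimation

The observer knows $\mathcal V_s$ and $\mathbf x^s$. It sees either the *exact trajectory* $X(0),\dots,X(t)$, or the *snapshots*
$$Y(l)=X^r(l\Delta)+\sigma Z(l),\qquad 0\le l<m.$$
Here $\Delta\ge1$ is an integer, $\sigma\ge0$, and the $Z(l)$ are independent standard Gaussian vectors, independent of the process. The theorems of [1] concern $\Delta=1$ and $\sigma=0$. A set of labels is *recovered* if all of them are correct, up to exchanging the names of the communities.

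**Problem.** Find the shortest observation from which the labels can be recovered, and estimate $w_s$ and $w_d$ from the same data.

## 3 Model analysis

The following assumption is in force throughout.

**Assumption 1.** For a constant $\kappa>1$:

(i) $n_{r1},n_{r2}\ge n/\kappa$.

(ii) $1/\kappa\le|\log(w_s/w_d)|\le\kappa$.

(iii) $X(0)\in[0,1]^n$ is deterministic, and the stubborn states are not all equal.

**Remark 1.** It follows that $w_s,w_d\asymp n^{-2}$ and $\epsilon\ge2/n$. The interval $[0,1]$ is a normalization. In [1], regular agents start between the extreme stubborn states, so equal stubborn states would give a constant trajectory.

We recall the stationary mean. Let $\zeta_k$ be the average state in $\mathcal V_{sk}$.

**Proposition 1** ([1, Sections 3 and 4]). *The stationary mean $\mathbf x^r=(I-\bar A)^{-1}\bar B\mathbf x^s$ takes a constant value $\chi_k$ on $\mathcal V_{rk}$. The gap $\gamma=|\chi_1-\chi_2|$ vanishes if $n_{s1}n_{s2}=0$. Otherwise*
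$$\gamma=\frac{|w_s^2-w_d^2|\,n_{s1}n_{s2}}{\Gamma}|\zeta_1-\zeta_2|,\qquad |\chi_1-\zeta_1|=\frac{w_d(w_sn_2+w_dn_1)n_{s2}}{\Gamma}|\zeta_1-\zeta_2|,$$
*where $\Gamma=w_s^2n_{s1}n_{s2}+w_sw_d(n_1n_{s1}+n_2n_{s2})+w_d^2(n_1n_2-n_{r1}n_{r2})$. Moreover $w_sH_1+w_dH_2=0$, where*
$$H_1=n_{s1}(\chi_1-\zeta_1),\qquad H_2=n_{r2}(\chi_1-\chi_2)+n_{s2}(\chi_1-\zeta_2).\tag{1}$$

Since $\Gamma\asymp n_s/n^3$, we always have $\gamma\le C\epsilon$. The next condition is a uniform version of the separation assumption of [1]. It is used only for snapshots.

**Assumption 2.** $n_{s1},n_{s2}\ge n_s/\kappa$ and $|\zeta_1-\zeta_2|\ge1/\kappa$.

Under Assumption 2, $\gamma\asymp\epsilon$ and $|H_1|\asymp|H_2|\asymp\epsilon n$.

An interaction between agents with equal states leaves no trace, and initially almost all states may be equal. The next result shows that such ties soon become rare. For $x\in\mathbb R^n$, let $r(x)$ be $n$ minus the largest multiplicity of a value in $x$. Put $r_0=r(X(0))\ge1$.

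**Proposition 2.** *There is $\tau_0=Cn[\log(n/r_0)+\log\log n]$ such that, for all regular $i\ne j$ and all $\tau\ge\tau_0$,*
$$\mathbb P\{X_i(\tau)=X_j(\tau)\}\le C/\log^3n.$$

*Proof.* See Appendix B. □

For time averages we need a concentration bound. Let $\Lambda=1+n/\Delta$, which is the order of the number of snapshots over which an agent remembers its state. Write $\|\theta\|_*=\|\theta\|+n^{-1/2}$.

**Proposition 3.** *Let $\theta\in\mathbb R^{n_r}$ satisfy $\|\theta\|_1\le2$ and $|\mathbf 1^T\theta|\le\epsilon$. Let $F=\sum_{l<m}\theta^T(X^r(l\Delta)-\mathbf x^r)$. For $|\lambda|\le c/(\Lambda\|\theta\|_*)$,*
$$\log\mathbb Ee^{\lambda F}\le C\lambda^2\|\theta\|_*^2\,\epsilon\Lambda m+C|\lambda|\Lambda.$$

*Proof.* See Appendix C. □

**Remark 2.** The process relaxes in order $n/\epsilon$ steps, but its slow mode is almost constant across agents and nearly cancels when they are compared. The remaining fluctuations have variance $O(\epsilon)$. Proposition 3 uses both facts.

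## 4 Joint Recovery and Estimation Algorithms

The first algorithm reads interactions from the exact trajectory. The authors of [1] noticed this possibility, in a remark left in their arXiv source file, but did not pursue it.

If two states change at a step, the pair and the weight $q$ are revealed. If only $X_i$ changes, the partner is stubborn and has state $(X_i(\tau+1)-qX_i(\tau))/\beta$. This identifies the partner when the stubborn states are distinct.

Call step $\tau$ *usable* if no value is shared by more than $n/\log n$ regular agents in $X(\tau)$. Let $\Pi=I-\mathbf 1\mathbf 1^T/n_r$.

**Algorithm 1** (exact trajectory, with a tuning constant $\alpha>0$).

1. *Initialization.* Let $N_{ij}$ count the revealed interactions of regular agents $i,j$ in the first $u_1=\lceil\alpha n\log n\rceil$ usable steps. Take an eigenvector of $\Pi N\Pi$ with largest absolute eigenvalue, and split $\mathcal V_r$ into $\tilde{\mathcal V}_1,\tilde{\mathcal V}_2$ by its signs. Let $\tilde w_s$ and $\tilde w_d$ be the averages of $N_{ij}/u_1$ over pairs in the same group and in different groups.
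2. *Community recovery.* Let $u$ be the number of later usable steps before time $t$. Let $N_i^k$ count the revealed interactions of $i$ with $\tilde{\mathcal V}_k$ in these steps. Give $i$ label 1 if
$$(N_i^1-N_i^2)\log\frac{\tilde w_s}{\tilde w_d}-u(\tilde w_s-\tilde w_d)(|\tilde{\mathcal V}_1|-|\tilde{\mathcal V}_2|)>0,\tag{2}$$
and label 2 otherwise.
3. *Interaction estimation.* Count the steps $\tau<t$ at which two regular agents with the same estimated label change state. Divide by the sum, over $\tau<t$, of the number of regular pairs with the same estimated label and unequal states. This is $\hat w_s$. Define $\hat w_d$ in the same way, using different labels.

The second algorithm uses only the time average. Its first step is the recovery rule of [1], and its last step solves the parameter equations of [1]. That last step needs the side information used there.

**Assumption 3.** For each stubborn agent, one regular member of its community is known.

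**Algorithm 2** (snapshots).

1. *First split.* Compute $S=\frac1m\sum_{l<m}Y(l)$. Split $\mathcal V_r$ according to whether $S_i>\mathbf 1^TS/n_r$.
2. *Second split.* Compute the mean of $S$ over each group. Split $\mathcal V_r$ again at the midpoint of these two means.
3. *Interaction estimation.* Label the stubborn agents by Assumption 3. Compute $\hat H_1,\hat H_2$ from (1), with $\chi_k$ replaced by the mean of $S$ over group $k$. Solve $\hat w_s\hat H_1+\hat w_d\hat H_2=0$ together with $\sum_{i<j}\hat w_{ij}=1$.

Neither algorithm is given $q$, $w_s$, $w_d$ or the community sizes.

## 5 Convergence Analysis

We begin with the exact trajectory. For $a_1,a_2>0$, define
$$\psi(\lambda)=a_1\big[(1-\lambda)w_s+\lambda w_d-w_s^{1-\lambda}w_d^{\lambda}\big]+a_2\big[(1-\lambda)w_d+\lambda w_s-w_d^{1-\lambda}w_s^{\lambda}\big].$$
The Chernoff–Hellinger divergence is $J(a_1,a_2)=\max_{0\le\lambda\le1}\psi(\lambda)$. Put
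$$t_*=\frac{\log n}{J(n_{r1},n_{r2})}\asymp n\log n.$$

**Theorem 1** (Convergence of Algorithm 1). *Suppose that Assumption 1 holds. Fix $\alpha>0$ and let*
$$t_1=t_*+2\alpha n\log n+Cn\log(n/r_0).$$

*(i) W.h.p., Algorithm 1 recovers the regular labels at all times $t\ge t_1$. If the stubborn states are distinct, it recovers all $n$ labels.*

*(ii) For any $t=t(n)\ge t_1$, both $\hat w_s/w_s-1$ and $\hat w_d/w_d-1$ are $O_{\mathbb P}(t^{-1/2})$.*

*Proof.* See Appendix D. □

**Theorem 2** (Lower bound for exact trajectories). *Suppose that Assumption 1 holds. Fix $\delta\in(0,1)$ and $X(0)$, and draw the labels uniformly subject to the sizes $n_{rk},n_{sk}$. Consider any estimator that sees $X(0),\dots,X(t)$ and knows $q,w_s,w_d$ and the sizes.*

*(i) If $t\le(1-\delta)\log n/J(n_1,n_2)$, it recovers the regular labels with probability $o(1)$, even when the stubborn labels are given.*

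*(ii) If $t\le(1-\delta)t_*$ and $n_{s1},n_{s2}\ge n_s/\kappa$, it recovers all $n$ labels with probability $o(1)$.*

*Proof.* See Appendix E. □

**Remark 3.** The sample complexity has order $n\log n$ for every initial state, including when $\gamma=0$. Now suppose that $r_0=n^{1-o(1)}$, as is the case for almost every initial state. Since $\alpha$ is arbitrary, $t_*$ is the sharp threshold for the regular labels when $n_s=o(n)$. It is also the sharp threshold for all labels when the stubborn states are distinct and $n_{s1}\asymp n_{s2}$. For $n_1=n_2$ and $n_{r1}=n_{r2}$,
$$t_*\sim\frac{w_s+w_d}{2(1-\epsilon)(\sqrt{w_s}-\sqrt{w_d})^2}\,n\log n.$$
The rate in Theorem 1(ii) is optimal too. Even with all labels and pairs known, the task is to estimate a binomial proportion bounded away from 0 and 1.

We turn to snapshots. Let $\nu=\min\{n_{r1},n_{r2}\}/n_r$.

**Theorem 3** (Sample complexity of Algorithm 2). *Suppose that Assumption 1 holds and $\gamma>0$. There is a constant $C_1$ such that the following hold with $v=\sigma^2+C_1\epsilon\Lambda$.*

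*(i) For every $m$, the first split fails to recover the regular labels with probability at most*
$$Cn\exp\Big\{-\frac{m\nu^2\gamma^2}{2v}\Big\}.$$

*(ii) If $m\ge(8+\delta)v\gamma^{-2}\log n$ for a fixed $\delta>0$, the second split recovers the regular labels w.h.p.*

*(iii) If, in addition, Assumptions 2 and 3 hold, then $\hat w_s/w_s-1$ and $\hat w_d/w_d-1$ are*
$$O_{\mathbb P}\Big(\frac1\epsilon\sqrt{\frac{v}{nm}}+\frac{\Lambda}{\epsilon m}\Big).$$

*Proof.* See Appendix F. □

**Remark 4.** Take $\Delta=1$ and $\sigma=0$, under Assumption 2. The failure bound in [1] is $2n_r\exp\{-2(t-t_0)^2/(t_0^2t)\}$, where
$$t_0\asymp \frac{n^{5/2}}{\gamma(1-\|\bar A\|)}\asymp n^{7/2}\epsilon^{-2}.$$
For the same rule, part (i) gives $Cn\exp\{-c\epsilon t/n\}$. The orders of the guaranteed trajectory lengths are as follows.

| | $n_s\asymp n$ | $n_s=2$ |
|---|---|---|
| Time average, bound of [1] | $n^7\log n$ | $n^{11}\log n$ |
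| Same rule, Theorem 3 | $n\log n$ | $n^2\log n$ |
| Algorithm 1, optimal by Theorem 2 | $n\log n$ | $n\log n$ |

Algorithm 1 relies on exact states. The last theorem shows that, under large noise, no use of the dynamics improves on averaging.

**Theorem 4** (Lower bound for snapshots). *Suppose that Assumptions 1 and 2 hold, and that $\sigma^2\ge C_2\Lambda$ for a large enough constant $C_2$. Draw the regular labels uniformly subject to their sizes, and start the process at the corresponding $\mathbf x^r$. Consider any estimator that sees the snapshots and knows $q,w_s,w_d,\sigma$, the sizes and the stubborn labels.*

*(i) It recovers the regular labels with probability at most $C(1+m\gamma^2/\sigma^2)/\log n$.*

*(ii) This probability is $o(1)$ if $n_s\to\infty$, $\sigma^2/\Lambda\to\infty$, and $m\le(8-\delta)\sigma^2\gamma^{-2}\log n$ for a fixed $\delta\in(0,1)$.*

*Proof.* See Appendix G. □

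**Remark 5.** In the worst case over labels and initial states, Algorithm 2 is therefore optimal in order for every $n_s\ge2$ once $\sigma^2\ge C_2\Lambda$. In the regime of part (ii) we have $v\sim\sigma^2$, so $8\sigma^2\gamma^{-2}\log n$ is the sharp threshold. If $n_s\asymp n$ and $\Delta\le n$, the algorithm is optimal in order at every noise level, because Theorem 2(i) covers $\sigma^2<C_2\Lambda$.

## 6 Conclusion and Future Work

We found the optimal observation length for community recovery in the two-block gossip model, for exact trajectories and for snapshots with large noise. The optimal length remains open when stubborn agents are few and the noise is small but positive. Sharp thresholds over sparse graphs sampled from an SBM are also open.

## Appendix

## A Some standard results

We use the following results, together with Ville's maximal inequality, Fano's inequality, and the Davis–Kahan, Gärtner–Ellis and Mantel theorems.

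**(A1)** [16, Theorem 5.2]. Let $N$ be the adjacency matrix of a graph on $n$ vertices with independent edges of probability at most $d/n$, where $d\ge a\log n$ for a fixed $a>0$. Then $\|N-\mathbb EN\|=O(\sqrt d)$ w.h.p.

**(A2)** Kolmogorov–Rogozin inequality [17]. For i.i.d. finitely valued variables $\xi_u$,
$$\max_y\mathbb P\{\xi_1+\dots+\xi_s=y\}\le C\big[s\,(1-\max_y\mathbb P\{\xi_1=y\})\big]^{-1/2}.$$

**(A3)** Let $V$ have density $\varphi e^f$, where $\varphi$ is the standard Gaussian density and $f$ is smooth. Then $2\mathbb Ef(V)\le\mathbb E\|\nabla f(V)\|^2$ [18]. The squared 2-Wasserstein distance from the law of $V$ to the standard Gaussian law is at most $2\mathbb Ef(V)$ [19].

**(A4)** [20]. For independent centered $\xi_i$ and $1\le p\le2$, we have $\mathbb E|\sum_i\xi_i|^p\le2\sum_i\mathbb E|\xi_i|^p$.

## B Proof of Proposition 2

The proof runs the process both forwards and backwards, using the usual duality for averaging processes (cf. [11, 12]).

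**Step 1: disagreement spreads.** Start the process from any $x$ with $r(x)\ge1$, allowing equal stubborn states. Write $r=r(X(\tau))$. One step changes $r$ by at most two.

If $1\le r\le cn$, the most frequent value remains so after the step. When a regular agent holding this value meets an agent that does not, $r$ increases by one, because $0<q<1$. This has probability at least $cr/n$. A decrease requires that neither agent holds this value, which has probability at most $Cr^2/n^2$.

Put $\Psi=1/r$ for $r\ge1$, and $\Psi=0$ for $r=0$. One step raises $\Psi$ by at most $C/r^2$. Hence the conditional drift of $\Psi$ is at most $-c\Psi/n+C/n^2$. The same bound holds for $r>cn$, where $\Psi\le C/n$, and for $r=0$. Iteration and Markov's inequality give
$$\mathbb P\{1\le r(X(\tau))<\ell\}\le\ell\big(e^{-c\tau/n}/r(x)+C/n\big).\tag{3}$$
The value $r=0$ can be reached only from $r\le2$, so $\mathbb P\{r(X(\tau))=0\}\le C\tau/n^2$. It is never reached if two stubborn states differ.

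**Step 2: a short window.** Let $h\in\mathbb R^n$ vanish on $\mathcal V_s$. Suppose that $\ell=r(h)\ge\log^{21}n$ and $r(x)\ge n/\log^3n$. Set $s=\lceil n\log^9n/\ell\rceil\le n$. We claim that the process started at $x$ satisfies
$$\max_y\mathbb P\{h^TX(s)=y\}\le C/\log^3n.\tag{4}$$

Drawing $\{k,l\}$ changes $h^TX$ by $-\beta(h_k-h_l)(X_k-X_l)$. Let $\xi_u$ be this expression for the $u$th pair, with $x$ in place of $X$. The $\xi_u$ are i.i.d.

The true increment can differ from $\xi_u$ only if two things happen. The pair must contain one of the $\ell$ agents where $h$ differs from its most frequent value, and it must share an agent with an earlier pair. The probability that this occurs in the window is at most $Cs^2\ell/n^2\le C/\log^3n$. It thus suffices to prove (4) for $\sum_u\xi_u$.

Join level sets of $h$ until their union first has at least $r(h)/2$ elements. Its complement then also has at least $r(h)/2$ elements. Do the same for $x$. The two bipartitions give a $2\times2$ table of sizes $t_{kl}$, and we may take $t_{11}$ to be the largest. At least $t_{11}t_{22}+t_{12}t_{21}$ pairs differ in both $h$ and $x$, and
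$$3(t_{11}t_{22}+t_{12}t_{21})\ge(t_{21}+t_{22})(t_{12}+t_{22})\ge r(h)r(x)/4.$$
Hence $\mathbb P\{\xi_1\ne0\}\ge c\ell/(n\log^3n)$.

For $y\ne0$, the pairs that give $\xi_1=y$ form a triangle-free graph. Indeed, $ab=a'b'=(a+a')(b+b')\ne0$ would force $a/a'+a'/a=-1$, which is impossible. By Mantel's theorem there are at most $n^2/4$ such pairs, so $\mathbb P\{\xi_1\ne y\}\ge c$. Now (A2) gives (4).

**Step 3: duality.** Let $s_1=\lceil Cn\log\log n\rceil$. We can write
$$X_i(\tau)-X_j(\tau)=h^TX(\tau-s_1)-y,\qquad h=A(\tau-s_1)\cdots A(\tau-1)(\mathbf e_i-\mathbf e_j).$$
Here $h$ is extended by zero to $\mathcal V_s$, and $(h,y)$ depends only on the last $s_1$ steps. The vector $h$ is distributed as a gossip state at time $s_1$, started at $\mathbf e_i-\mathbf e_j$ with zero stubborn states. By Step 1, $r(h)\ge\log^{21}n$ except with probability $C/\log^3n$.

Condition on the last $s_1$ steps. This fixes $h$, $y$ and $s$, and does not affect the earlier steps. For $\tau\ge\tau_0$, (3) gives $r(X(\tau-s_1-s))\ge n/\log^3n$ except with probability $C/\log^3n$. Applying (4) from that time completes the proof. □

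## C Proof of Proposition 3

We first prove a lemma that is also used in Appendix G. It combines the familiar decay of quadratic disagreement [12] with exponential supermartingales.

Call a step a *contact* if it joins a regular and a stubborn agent. Let $\mathcal K$ record which steps are contacts and which stubborn agent takes part in each. Let $\mathbb E'$ denote either $\mathbb E$ or $\mathbb E\{\cdot\mid\mathcal K\}$. In both cases the steps are independent. Write $\mathbb E'_\tau$ for further conditioning on the steps before $\tau$.

Let $p_\tau$ be the probability under $\mathbb E'$ that step $\tau$ is a contact. Thus $p_\tau\asymp\epsilon$ in the first case and $p_\tau\in\{0,1\}$ in the second. Given no contact, each regular pair has probability of order $n^{-2}$. Given a contact, each regular agent takes part with probability of order $1/n$.

Let $\Pi_0$ be the orthogonal projection onto vectors that sum to zero on each $\mathcal V_{rk}$. For a large constant $C_0$ and a small constant $c_0$, define
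$$U=\Pi X^r,\qquad M=\|U\|^2/n_r,\qquad L_i=U_i^2+C_0M,\qquad\rho=1-c_0/n,$$
$$\eta(\tau)=X^r(\tau+1)-\mathbb E'_\tau X^r(\tau+1),\qquad \mu_\tau=\rho^\tau\|U(0)\|_\infty^2+\frac1n\sum_{u<\tau}\rho^{\tau-1-u}p_u.$$

**Lemma 1.** *Let the vectors $g(\tau)\ge0$ and $h(\tau)$ be deterministic under $\mathbb E'$ and vanish for large $\tau$.*

*(i) If $b(\tau)=\sum_{u\ge\tau}\rho^{u-\tau}g(u)$ satisfies $\|b(\tau)\|_\infty\le c$ for all $\tau$, then*
$$\log\mathbb E'\exp\sum_\tau g(\tau)^TL(\tau)\le C\sum_\tau\mu_\tau\|g(\tau)\|_1.$$

*(ii) If $\|h(\tau)\|_\infty\le c$ for all $\tau$, then*
$$\log\mathbb E'\exp\sum_\tau h(\tau)^T\eta(\tau)\le\frac Cn\sum_\tau(\mu_\tau+p_\tau)\|h(\tau)\|^2.$$

*(iii) $\mathbb E'_\tau\Pi_0X^r(\tau+1)=R_\tau\Pi_0X^r(\tau)$, where $R_\tau$ is diagonal and deterministic under $\mathbb E'$. Its diagonal entries lie in $[0,\rho]$ and are constant on each community.*

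*Proof.* (i) Write $\mathrm d$ for a one-step increment. A regular pair $\{i,j\}$ preserves the mean state and gives
$$\mathrm d(U_i^2)\le\beta(U_j^2-U_i^2),\qquad|\mathrm d(U_i^2)|\le U_i^2+U_j^2,\qquad \mathrm dM=-2q\beta(U_i-U_j)^2/n_r.$$
Note that $\sum_{i<j}(U_i-U_j)^2=n_r^2M$. Given no contact, the drift of $U_i^2$ is therefore at most $(-cU_i^2+CM)/n$, and that of $M$ is at most $-cM/n$.

A contact involving the regular agent $l$ gives $|\mathrm d(U_i^2)|\le2(\mathbb I_{[i=l]}+1/n_r)$ and $|\mathrm dM|\le4/n_r$. Also $L_i\le C$. For suitable $C_0$ and $c_0$, the two cases combine to
$$\mathbb E'_\tau\,\mathrm dL_i\le\frac{-2c_0L_i+Cp_\tau}{n},\qquad\mathbb E'_\tau|\mathrm dL_i|\le\frac{C(L_i+p_\tau)}n,\qquad\|\mathrm dL\|_1\le C.$$

Let $b\ge0$ have small $\|b\|_\infty$. Then $|b^T\mathrm dL|\le1$ and $(b^T\mathrm dL)^2\le C\|b\|_\infty\sum_ib_i|\mathrm dL_i|$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
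$$\log\mathbb E'_\tau e^{b^TL(\tau+1)}\le\rho\,b^TL(\tau)+Cp_\tau\|b\|_1/n.$$
Apply this backwards in time, using $b(\tau)=g(\tau)+\rho b(\tau+1)$. The logarithm in (i) is at most
$$b(0)^TL(0)+\frac Cn\sum_\tau p_\tau\|b(\tau+1)\|_1.$$
Exchanging the order of summation proves (i).

(ii) Let $\xi_\tau=h(\tau)^T\mathrm dX^r$. A regular pair gives $\xi_\tau=-\beta(h_i-h_j)(U_i-U_j)$, and a contact gives $|\xi_\tau|\le|h_l|$. As $\sum_j(U_i-U_j)^2=n_r(U_i^2+M)$,
$$\mathbb E'_\tau\xi_\tau^2\le\frac Cn\sum_ih_i(\tau)^2(L_i(\tau)+p_\tau).$$
Put $G=\sum_\tau h(\tau)^T\eta(\tau)$ and $Q=\sum_\tau\mathbb E'_\tau\xi_\tau^2$. The same bound on $e^x$ gives $\mathbb E'e^{2G-4Q}\le1$. By Cauchy–Schwarz, $\mathbb E'e^G\le(\mathbb E'e^{4Q})^{1/2}$. Now apply (i) with $g_i=Ch_i^2/n$.

(iii) For $i\in\mathcal V_{rk}$, the drift of $X_i$ is a term common to all of $\mathcal V_{rk}$, minus $X_i$ times a coefficient. This coefficient is of order $1/n$ and depends only on $k$ and the law of the step. The projection $\Pi_0$ removes the common term. □

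By Jensen's inequality, (i) implies $\mathbb E'L_i(\tau)\le C\mu_\tau$. Scaling $h$ to zero in (ii) gives, for arbitrary $h$,
$$\mathbb E'\Big(\sum_\tau h(\tau)^T\eta(\tau)\Big)^2\le\frac Cn\sum_\tau(\mu_\tau+p_\tau)\|h(\tau)\|^2.\tag{5}$$

***Proof of Proposition 3.*** We have $I-\bar A=\beta(\mathcal L+\mathcal D)$. Here $\mathcal L\succeq(c/n)\Pi$ is the weighted Laplacian on $\mathcal V_r$, and $\mathcal D$ is diagonal with entries of order $\epsilon/n$. So $I-\bar A$ has its smallest eigenvalue of order $\epsilon/n$ and all others of order $1/n$. A unit eigenvector $\phi$ for the smallest eigenvalue satisfies $\|\mathcal L\phi\|\le C\epsilon/n$, and hence $\|\Pi\phi\|\le C\epsilon$.

Write $\theta=\Pi_0\theta+\theta'$. Then $\|\theta'\|\le C/\sqrt n$ and
$$|\phi^T\theta'|\le\|\Pi\phi\|\,\|\theta'\|+|\mathbf 1^T\theta|/\sqrt{n_r}\le C\epsilon/\sqrt n.$$
Put $\omega_u=e^{-cu/n}+\epsilon e^{-c\epsilon u/n}$. The spectral decomposition gives $\|\bar A^u\theta'\|\le C\omega_u/\sqrt n$. By Lemma 1(iii), each entry of $\bar A^u\Pi_0\theta$ decays at least as fast as $\rho^u$. Therefore
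$$\|\bar A^u\theta\|\le C\omega_u\|\theta\|_*,\qquad\|\bar A^u\theta\|_1\le C\omega_u.\tag{6}$$
Also $\sum_u\omega_u\le Cn$, and $\sum_{l\ge0}\omega_{u+l\Delta}\le C\Lambda$ for every $u\ge0$. It follows that
$$|\mathbb EF|=\Big|\sum_{l<m}(\bar A^{l\Delta}\theta)^T(X^r(0)-\mathbf x^r)\Big|\le C\Lambda.$$

As in [1, 13], we decompose the fluctuation into martingale differences:
$$F-\mathbb EF=\sum_\tau h(\tau)^T\eta(\tau),\qquad h(\tau)=\sum_{l<m:\ l\Delta>\tau}\bar A^{l\Delta-\tau-1}\theta.$$
By (6), $\|h(\tau)\|\le C\Lambda\|\theta\|_*$ and $\sum_\tau\|h(\tau)\|\le Cmn\|\theta\|_*$. Under $\mathbb E$ we have $\mu_\tau+p_\tau\le\rho^\tau+C\epsilon$. Lemma 1(ii) now gives
$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2\|\theta\|_*^2(\epsilon\Lambda m+\Lambda^2).$$
In the stated range of $\lambda$, the term with $\Lambda^2$ is at most $C|\lambda|\Lambda$. □

## D Proof of Theorem 1

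**Usable steps.** By Proposition 2 and Markov's inequality, a step $\tau\ge\tau_0$ is unusable with probability at most $C/\log n$. Put $u_2=t_*+\frac\alpha2n\log n$. Then w.h.p. at least $u_1+u_2$ steps before $t_1$ are usable.

Usability is decided before the pair is drawn. The pairs drawn at usable steps are therefore i.i.d. with law $(w_{ij})$. If there are only finitely many, we extend the sequence by independent draws, counted as revealed.

Suppose that a count $K(u)$ increases by one at each usable step with conditional probability at most $p$. Then $\exp\{aK(u)-upe^a\}$ is a supermartingale for every $a>0$. If $p=o(1/n)$ and $\delta>0$ is fixed, Ville's inequality with $a=4/\delta^2$ gives, for large $n$,
$$\mathbb P\{K(u)>\delta u/n\text{ for some }u\ge\delta n\log n\}\le n^{-2}.\tag{7}$$
This applies to the interactions of any fixed agent with regular agents in the same state, since for those $p\le C/(n\log n)$.

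**Initialization.** Let $u'$ be an independent Poisson variable of mean $u_1$. Let $N'$ be the adjacency matrix of the simple graph of regular pairs drawn in the first $u'$ usable steps. Its edges are independent, with probabilities $1-e^{-u_1w_{ij}}$.

The matrices $N$ and $N'$ differ for three reasons. Each contributes $o_{\mathbb P}(\log n)$ to the largest absolute row sum of $N-N'$.

- Unrevealed interactions are covered by (7).
- Repeated pairs are covered by (7) with $p=Cn^{-2}\log^2n$, since w.h.p. no agent is drawn $\log^2n$ times in this stage.
- W.h.p. $|u'-u_1|\le n$, and no agent is drawn more than $o(\log n)$ times within $n$ usable steps of $u_1$.

Let $\bar W$ be the $n_r\times n_r$ block-constant matrix with values $w_s,w_d$. By (A1),
$$\|N-u_1\bar W\|=o_{\mathbb P}(\log n).\tag{8}$$
If $\mathbf s$ is the $\pm1$ vector of regular labels, then $\Pi\bar W\Pi=\frac12(w_s-w_d)(\Pi\mathbf s)(\Pi\mathbf s)^T$. The entries of $\Pi\mathbf s$ have the signs of $\mathbf s$ and are bounded away from zero. The nonzero eigenvalue of $u_1\Pi\bar W\Pi$ has magnitude of order $\alpha\log n$.

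By the Davis–Kahan theorem, only $o_{\mathbb P}(n)$ agents are misplaced, up to renaming the groups. Testing (8) against the indicator vectors of the groups then shows that $\tilde w_s/w_s$ and $\tilde w_d/w_d$ tend to one in probability. We condition on an initialization with these properties.

**Recovery.** Let $T_i(u)$ be the left side of (2), computed with the true groups and parameters and with all drawn pairs. Take $\psi$ and $J$ with $a_k=n_{rk}$. For $0\le\lambda\le1$, the inequality $1+x\le e^x$ gives
$$\mathbb Ee^{-\lambda T_i(1)}\le e^{-\psi(\lambda)+C/n^2}\quad(i\in\mathcal V_1),\qquad\mathbb Ee^{\lambda T_i(1)}\le e^{-\psi(1-\lambda)+C/n^2}\quad(i\in\mathcal V_2).$$
The error term appears because an agent cannot meet itself. For $i\in\mathcal V_1$, Ville's inequality at the best $\lambda$ yields
$$\mathbb P\{T_i(u)\le\delta u/n\text{ for some }u\ge u_2\}\le\exp\{-u_2(J-\delta/n-C/n^2)\}.$$
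Since $u_2J\ge(1+c\alpha)\log n$, this is $o(1/n)$ for small $\delta$. The same holds for $-T_i$ when $i\in\mathcal V_2$.

It remains to compare $T_i(u)$ with (2). Unrevealed interactions and interactions with misplaced agents are covered by (7). The same supermartingale with $a=1$ shows that, w.h.p., every agent is drawn at most $Cu/n$ times for all $u\ge u_2$. The parameter errors thus contribute $o(u/n)$.

Hence, w.h.p., (2) is within $\delta u/n$ of $T_i(u)$ for all $u\ge u_2$ and all regular $i$. This also holds for stubborn $i$ when the stubborn states are distinct. A union bound proves (i).

**Estimation.** With the true labels, the numerator of $\hat w_s$ minus $w_s$ times its denominator is a martingale of variance at most $t$. We have $t-\tau_0\ge ct$. By Proposition 2, the expected number of tied regular pairs, summed over $\tau_0\le\tau<t$, is $o(n^2t)$. So the denominator is at least $cn^2t$ w.h.p. This proves (ii) for $\hat w_s$, and the proof for $\hat w_d$ is identical. □

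## E Proof of Theorem 2

An estimator that finds the partition also finds the labels, after a coin toss, with half the probability. Under a uniform prior, maximum likelihood is optimal for the labels. It is therefore enough to show that, w.h.p., the true labeling does not maximize the likelihood.

Since $J(n_1,n_2)=(1+O(\epsilon))J(n_{r1},n_{r2})$, part (ii) follows from part (i) when $n_s<n/\log n$. In (ii) we thus assume $n_s\ge n/\log n$.

Let $J$ be the divergence in the part under consideration, and put $t'=(1-\delta/2)\log n/J$. Run the process for a Poisson number of steps with mean $t'$, which exceeds $t$ w.h.p. Reveal every drawn pair that contains a regular agent. These data determine the trajectory. The pair counts are independent Poisson variables. The likelihood is proportional to $w_s/w_d$ raised to the number of revealed draws inside communities.

Choose sets $\mathcal H_k$ of size $\lceil n/\log^2n\rceil$, inside $\mathcal V_{rk}$ for (i) and inside $\mathcal V_{sk}$ for (ii). Let $\mathcal H=\mathcal H_1\cup\mathcal H_2$. An agent $i\in\mathcal H$ has $a_k$ observable partners in $\mathcal V_k\setminus\mathcal H$, where $a_k\sim n_k$ in (i) and $a_k=n_{rk}$ in (ii). Let $N_i^k$ count its draws with them, and put
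$$T_i=(N_i^1-N_i^2)\log(w_s/w_d)-t'(w_s-w_d)(a_1-a_2).$$

The $T_i$ are independent. For $i\in\mathcal H_1$ and all real $\lambda$, we have $\log\mathbb Ee^{-\lambda T_i}=-t'\psi(\lambda)$. Every subsequence has a further subsequence along which this function, divided by $\log n$, converges. The limit is smooth and strictly convex, vanishes at $0$ and $1$, and has minimum $-(1-\delta/2)$. The Gärtner–Ellis theorem gives
$$\mathbb P\{T_i<0\}\ge n^{-1+\delta/2-o(1)}.$$
The same bound holds for $\mathbb P\{T_j>0\}$ when $j\in\mathcal H_2$.

So w.h.p. there are $i\in\mathcal H_1$ and $j\in\mathcal H_2$ with $T_i<0<T_j$. Take the first such $i$ and $j$. Draws inside $\mathcal H$ are independent of this choice, and involve $i$ or $j$ with probability $O(1/\log n)$. When they do not, swapping the two labels multiplies the likelihood by $e^{T_j-T_i}>1$. □

## F Proof of Theorem 3

(i) Put $\xi_i=(\mathbf e_i-\mathbf 1/n_r)^T(S-\mathbf x^r)$. For large $C_1$, Proposition 3 and the Gaussian moment generating function give
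$$\mathbb Ee^{\lambda m\xi_i}\le Ce^{\lambda^2mv/2}\qquad\text{for }|\lambda|\le c/\Lambda.$$
Since $\gamma\le C\epsilon$, the choice $\lambda=\pm y/v$ is allowed for $0\le y\le\gamma$, after enlarging $C_1$. Thus
$$\mathbb P\{|\xi_i|\ge y\}\le Ce^{-my^2/(2v)}.\tag{9}$$
The mean of $\mathbf x^r$ lies between $\chi_1$ and $\chi_2$, at distance at least $\nu\gamma$ from each. The first split is therefore correct if $\max_i|\xi_i|<\nu\gamma$, and (i) follows.

(ii) For $\theta$ as in Proposition 3, we have $\mathbb E|F|\le\lambda^{-1}\log(\mathbb Ee^{\lambda F}+\mathbb Ee^{-\lambda F})$. Taking $\lambda=c/(\|\theta\|_*\max\{\Lambda,\sqrt{\epsilon\Lambda m}\})$ and adding the noise gives
$$\mathbb E|\theta^T(S-\mathbf x^r)|\le C\big(\|\theta\|_*\sqrt{v/m}+\Lambda/m\big).\tag{10}$$
For the stated $m$, it follows that $\sum_i|\xi_i|/n_r=o_{\mathbb P}(\gamma)$. The first split thus misplaces $o_{\mathbb P}(n)$ agents. After centering $S$ and $\mathbf x^r$, the new threshold is within $o_{\mathbb P}(\gamma)$ of the midpoint of the two stationary values. Apply (9) with $y=(1/2-\delta')\gamma$ for a small fixed $\delta'>0$, and take a union bound.

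(iii) With the true labels, $(\hat H_k-H_k)/n=\theta^T(S-\mathbf x^r)$ for a vector with $\|\theta\|_1\le2$, $|\mathbf 1^T\theta|\le\epsilon$ and $\|\theta\|_*\le C/\sqrt n$. Since $|H_k|\asymp\epsilon n$, (10) gives the stated bound for $\hat H_k/H_k-1$. This bound is $o(1)$. It therefore passes to $\hat w_s/\hat w_d=-\hat H_2/\hat H_1$ and, through the normalization, to $\hat w_s$ and $\hat w_d$. The case of exchanged community names is symmetric. □

## G Proof of Theorem 4

We give $\mathcal K$ to the estimator and regard the snapshots as a Gaussian mixture. The following lemma compares such a mixture with a Gaussian law. Its convexity step follows the proof of the HWI inequality [14]. Combining convexity with the overlap of two replicas is an idea from spin glass theory [15].

**Lemma 2.** *Let $V=D+Z$, where $D$ is a bounded random vector and $Z$ is an independent standard Gaussian vector. Write the density of $V$ as $\varphi e^f$, and put $\mathcal I=\mathbb E\|\mathbb E\{D\mid V\}\|^2$.*

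*(i) For an orthogonal projection $P$ and an independent copy $\tilde D$ of $D$,*
$$\mathcal I\le\log\mathbb Ee^{2D^TP\tilde D}+2\mathbb E\|D-PD\|^2.$$

*(ii) For every fixed vector $x$,*
$$\mathbb E[f(V)-f(x-V)]\le2\mathcal I+\|x\|\sqrt{\mathcal I},\qquad\mathbb Ef(x-V)^-\le1+2\mathcal I+\|x\|\sqrt{\mathcal I},$$
$$\mathbb Ef(V+x)^+\le1+\mathcal I/2+\log(1+\mathbb Ee^{x^TD}).$$

*Proof.* Let $\ell_d(z)=e^{d^Tz-\|d\|^2/2}$. Then $f(z)=\log\mathbb E\ell_D(z)$ is convex, $\nabla f(V)=\mathbb E\{D\mid V\}$, and $\mathbb Ef(V)\ge0$.

(i) Let $D'$ be a conditionally independent copy of $D$ given $V$. The triple $(D,D',V)$ has density $\ell_D\ell_{D'}e^{-f}$ with respect to the law of the independent triple $(D,\tilde D,Z)$. We also have $\ell_d=\ell_{Pd}\,\ell_{d-Pd}$ and $\mathbb E\,\ell_d(Z)\ell_{d'}(Z)=e^{d^Td'}$. Therefore
$$\mathbb Ee^{2D^TP\tilde D}=\mathbb E\big[e^{D^TP\tilde D}\ell_{PD}(Z)\ell_{P\tilde D}(Z)\big]=\mathbb E\,\frac{e^{D^TPD'+f(V)}}{\ell_{D-PD}(V)\,\ell_{D'-PD'}(V)}.$$
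Since $\mathbb E\log\ell_{D-PD}(V)=\frac12\mathbb E\|D-PD\|^2$, Jensen's inequality gives
$$\log\mathbb Ee^{2D^TP\tilde D}\ge\mathbb E\|P\,\mathbb E\{D\mid V\}\|^2-\mathbb E\|D-PD\|^2.$$
The remaining part of $\mathcal I$ is at most $\mathbb E\|D-PD\|^2$.

(ii) By (A3), $\mathbb Ef(V)\le\mathcal I/2$, and both $V$ and $-V$ are within 2-Wasserstein distance $\sqrt{\mathcal I}$ of $Z$. So there is a copy $V'$ of $V$ with $\mathbb E\|V+V'\|^2\le4\mathcal I$. By convexity,
$$f(x-V)\ge f(V')-\|\nabla f(V')\|\,(\|x\|+\|V+V'\|).$$
The subtracted term has mean at most $\|x\|\sqrt{\mathcal I}+2\mathcal I$. Together with $\mathbb Ef(V)^-\le\mathbb Ee^{-f(V)}=1$, this gives the first two bounds. The third follows from $\mathbb Ef(V)^+\le1+\mathcal I/2$, the identity $f(V+x)-f(V)=\log\mathbb E\{e^{x^TD}\mid V\}$, and Jensen's inequality. □

The next lemma says that the snapshots of the whole network reveal little about the fluctuations of two given agents.

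**Lemma 3.** *In the setting of Theorem 4, fix the labels and take $i\in\mathcal V_{r1}$, $j\in\mathcal V_{r2}$. Let $D\in\mathbb R^m$ have entries $[X_i(l\Delta)-X_j(l\Delta)-\chi_1+\chi_2]/(\sqrt2\sigma)$. Then*
$$\mathcal I_*:=\mathbb E\|\mathbb E\{D\mid Y,\mathcal K\}\|^2\le\frac{Cm\epsilon^2}{\sigma^2}\Big(\frac\Lambda{\sigma^2}+\frac1{n_s}\Big).$$

*Proof.* **Step 1: fluctuations inside communities.** Take $\mathbb E'=\mathbb E\{\cdot\mid\mathcal K\}$, and let $\tilde X$ be a conditionally independent copy of the process. Put
$$\theta_l=2\sigma^{-2}\Pi_0\tilde X^r(l\Delta),\qquad O=\sum_{l<m}\theta_l^TX^r(l\Delta).$$
Fix $\tilde X$. Since $\Pi_0X^r(0)=0$, Lemma 1(iii) gives $O=\sum_\tau h(\tau)^T\eta(\tau)$, where entrywise
$$|h(\tau)|\le\sum_{l:\ l\Delta>\tau}\rho^{l\Delta-\tau-1}|\theta_l|.$$
The weights sum to at most $C\Lambda$, so $\|h(\tau)\|_\infty\le C\Lambda/\sigma^2\le c$ when $C_2$ is large. By Lemma 1(ii) and Cauchy–Schwarz,
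$$\log\mathbb E'\{e^O\mid\tilde X\}\le C\Lambda\sum_l\bar\mu_l\|\theta_l\|^2,\qquad\bar\mu_l=\frac1n\sum_{\tau<l\Delta}\rho^{l\Delta-\tau-1}(\mu_\tau+p_\tau)\le C.$$
Now $\|\theta_l\|^2\le4\sigma^{-4}\mathbf 1^T\tilde L(l\Delta)$. Apply Lemma 1(i) to $\tilde X$, with $g(l\Delta)=C\Lambda\sigma^{-4}\bar\mu_l\mathbf 1$ and $g=0$ at other times. This is allowed because $\Lambda^2/\sigma^4$ is small, and it gives
$$\log\mathbb E'e^O\le C\Lambda\sigma^{-4}n\sum_l\bar\mu_l\,\mu_{l\Delta}.$$

As functions of $\mathcal K$, the $p_u$ are i.i.d. Bernoulli variables. So $\frac1n\sum_{u<\tau}\rho^{\tau-1-u}p_u$ has mean at most $C\epsilon$ and variance at most $C\epsilon/n\le C\epsilon^2$. Also $\|U(0)\|_\infty\le\gamma$. By Minkowski's inequality, $\mu_\tau$ and $\bar\mu_l$ have $L^2$ norm at most $C\epsilon$. Hence
$$\mathbb E\log\mathbb E'e^O\le C\Lambda\sigma^{-4}nm\epsilon^2.\tag{11}$$

**Step 2: the community means.** Let $d(\tau)$ be the difference between the two community averages of $X^r(\tau)-\mathbf x^r$. It has mean zero. Without conditioning on $\mathcal K$ we have $\mu_\tau+p_\tau\le C\epsilon$. So Lemma 1(i), (5) and (6) give
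$$\mathbb EM(\tau)\le C\epsilon,\qquad\mathbb Ed(\tau)^2\le C\epsilon/n.$$

The overall mean fluctuates more, but it can be predicted from $\mathcal K$. Let $\pi^a$ be the probability vector of the regular partner in a contact with the stubborn agent $a$. Define a scalar $z$ with $z(0)=0$. At a contact with $a$, let
$$z(\tau+1)=z(\tau)+\frac\beta{n_r}\big(\mathbf x^s_a-(\pi^a)^T\mathbf x^r-z(\tau)\big),$$
and keep $z$ fixed at other steps. Then $z$ is a function of $\mathcal K$.

Put $\Xi=X^r-\mathbf x^r-z\mathbf 1$ and $y=\mathbf 1^T\Xi/n_r$. The value $y$ changes only at contacts. At a contact between $a$ and the regular agent $l$, it becomes
$$\Big(1-\frac\beta{n_r}\Big)y-\frac\beta{n_r}\Big(\pi^a-\frac{\mathbf 1}{n_r}\Big)^T\Xi-\frac\beta{n_r}\big(X_l-(\pi^a)^TX^r\big).$$
Since $\pi^a$ is constant on each community, $|(\pi^a-\mathbf 1/n_r)^T\Xi|\le|d|$. The last term is conditionally centered, with variance at most $CM/n^2$. By convexity, the conditional second moment after a contact is at most
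$$(1-\beta/n_r)\,y^2+(\beta/n_r)(d^2+CM/n).$$
Contacts are independent of the past, so induction gives $\mathbb Ey^2\le C\epsilon/n$. Thus
$$\mathbb E\|\Xi-\Pi_0\Xi\|^2\le n\,\mathbb E(y^2+d^2)\le C\epsilon.\tag{12}$$

**Step 3: symmetry.** Conditionally on $\mathcal K$, apply Lemma 2(i) to the vector $(\Xi(l\Delta)/\sigma)_{l<m}$, with $P$ acting as $\Pi_0$ on each snapshot. By (11) and (12),
$$\sigma^{-2}\sum_{i'\in\mathcal V_r}\sum_{l<m}\mathbb E\big(\mathbb E\{\Xi_{i'}(l\Delta)\mid Y,\mathcal K\}\big)^2\le C\Lambda\sigma^{-4}nm\epsilon^2+Cm\epsilon\sigma^{-2}.$$
Regular agents of one community are exchangeable, so each contributes at most a fraction $\kappa/n$ of this sum. The entries of $D$ are $(\Xi_i-\Xi_j)(l\Delta)/(\sqrt2\sigma)$, and $\epsilon/n=\epsilon^2/n_s$. The claim follows. □

***Proof of Theorem 4.*** Assume $\chi_1>\chi_2$. Fix the labels, and let $\mathsf P$ be the law of $(Y,\mathcal K)$. Let $\mathsf P_{ij}$ be the law after swapping the labels of $i\in\mathcal V_{r1}$ and $j\in\mathcal V_{r2}$. It is obtained from $\mathsf P$ by exchanging the records $Y_i,Y_j\in\mathbb R^m$.

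Let $\mathcal G$ consist of $\mathcal K$, the sum $Y_i+Y_j$, and the records of all other agents. Put $\mathbf u=\mathbf 1/\sqrt m$ and $a=\gamma\sqrt{m/2}/\sigma$. Then
$$(Y_i-Y_j)/(\sqrt2\sigma)=a\mathbf u+V,\qquad V=D+Z,$$
where $D$ is as in Lemma 3 and $Z$ is standard Gaussian and independent of $(D,\mathcal G)$.

We apply Lemma 2(ii) conditionally on $\mathcal G$. Its bounds are concave in $\mathcal I$ and in $\mathbb Ee^{x^TD}$. They therefore remain valid after averaging over $\mathcal G$, with $\mathcal I_*$ in place of $\mathcal I$.

The exchange fixes $\mathcal G$ and negates $Y_i-Y_j$. For $b\ge0$, shift $Y_i$ by $-\sigma b\mathbf u/\sqrt2$ and $Y_j$ by $\sigma b\mathbf u/\sqrt2$, which also fixes $\mathcal G$. At the shifted data,
$$\log\frac{d\mathsf P_{ij}}{d\mathsf P}=2a(b-a-\mathbf u^TV)+f\big((b-2a)\mathbf u-V\big)-f(V-b\mathbf u).\tag{13}$$

(i) Take $b=0$ and note that $\mathbb EV=0$. The exchange is an involution, so the two Kullback–Leibler divergences between $\mathsf P$ and $\mathsf P_{ij}$ agree. By Lemmas 2 and 3 and $\gamma\asymp\epsilon$,
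$$\mathrm{KL}(\mathsf P_{ij}\|\mathsf P)=\mathrm{KL}(\mathsf P\|\mathsf P_{ij})\le2a^2+2\mathcal I_*+2a\sqrt{\mathcal I_*}\le Cm\gamma^2/\sigma^2.$$
Generate the true labeling by swapping a uniform pair $(i,j)$ in a uniform labeling, and reveal the latter. Fano's inequality for these $n_{r1}n_{r2}$ alternatives proves (i).

(ii) More snapshots can only help, so take $m=\lfloor(8-\delta)\sigma^2\gamma^{-2}\log n\rfloor$. Then $a^2\sim(4-\delta/2)\log n$, and Lemma 3 gives $\mathcal I_*=o(\log n)$. Choose $b^2=(4-\delta/4)\log n$.

Apply Proposition 3 with $\theta=\mathbf e_i-\mathbf e_j$ and $|\lambda|=b/(\sigma\sqrt{2m})=o(1/\Lambda)$. It gives
$$\log\mathbb Ee^{\pm b\mathbf u^TD}\le Cb^2\epsilon\Lambda/\sigma^2+C=o(\log n).$$
In particular, $\mathbf u^TV=o_{\mathbb P}(\sqrt{\log n})$. By Lemma 2(ii), the right side of (13) is at least $2a(b-a)-o_{\mathbb P}(\log n)$, which is positive w.h.p. So, for the shifted data, the true labeling w.h.p. does not maximize the likelihood.

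It remains to show that the shift is undetectable when $i$ and $j$ are chosen uniformly and independently. This is the classical sparse detection bound [21]. For the noise in $\mathcal V_{r1}$, the likelihood ratio of the random shift is
$$R=\frac1{n_{r1}}\sum_{i\in\mathcal V_{r1}}\exp\{-b\,\mathbf u^TZ_i/\sqrt2-b^2/4\},$$
where $Z_i\in\mathbb R^m$ is the noise of agent $i$. By (A4),
$$\mathbb E|R-1|^p\le Cn^{1-p}e^{p(p-1)b^2/4}\to0$$
for a fixed $p>1$ close enough to one. The same holds independently for $\mathcal V_{r2}$.

The noise is independent of $(X,\mathcal K)$, so the shifted and original data are at total variation distance $o(1)$. Hence, for the original data too, the true labeling w.h.p. does not maximize the likelihood. As in Appendix E, every estimator then succeeds with probability $o(1)$. □
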